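# Asymptotic Normality of Maximum Likelihood in General Hidden Markov Models via a Boundary Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov models with a continuous state are routinely fitted by maximum likelihood. The estimator is known to be consistent in great generality. The standard proofs of its asymptotic normality, however, need a filter that forgets its initial condition in the worst case, which essentially confines them to compact state spaces. We remove this restriction. We compare the likelihood score with that of an oracle who is told the hidden state at widely spaced times, and show that the oracle's advantage vanishes. It follows that the maximum likelihood estimator is asymptotically normal and efficient on an arbitrary standard Borel state space, with no hypothesis on the filter. We also prove that geometric ergodicity and nondegenerate observations alone imply exponential forgetting in expectation.

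## 1 Introduction

State-space models describe a hidden quantity that evolves in time and is seen only through noisy measurements. A typical example is a real-valued signal read by a sensor that switches between a reliable and an unreliable mode. The parameters are estimated by maximum likelihood and reported with normal confidence intervals. We ask when these intervals are valid.

For a *finite* hidden state the answer is classical (Baum and Petrie, 1966; Bickel et al., 1998). It extends to chains whose transition density is bounded above and below (Jensen and Petersen, 1999; Douc et al., 2004). That condition fails even for a Gaussian autoregression. For *unbounded* states, Douc et al. (2011) proved consistency under weak assumptions. To our knowledge, asymptotic normality in comparable generality has remained open. The classical proof controls derivatives of the filter on a neighbourhood of the true parameter, and such control is hard to obtain without compactness.

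We take a different route, suggested by the analysis of crowdsourced regression by Ok et al. (2017). They bracket an intractable Bayes estimator between a local estimator and an oracle who knows the hidden variables on the boundary of a neighbourhood. They then bound the influence of that boundary *on average under the true model*, and absorb the unbounded loss by a moment inequality. We apply this scheme to the score.

**Contribution.** We first show that conditioning on nondegenerate observations preserves geometric mixing, and preserves polynomial mixing up to logarithms (Theorem 1). We deduce that the boundary oracle carries asymptotically no extra Fisher information, which gives local asymptotic normality (Theorem 2). We then obtain asymptotic normality and efficiency of the global maximum likelihood estimator (MLE), together with the Wilks and Bernstein–von Mises theorems (Theorem 3). Apart from identifiability and nonsingular information, all assumptions concern the *fully observed* chain, and only one derivative is needed.

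**Related work.** Bickel and Ritov (1996) proved local asymptotic normality for finite hidden chains. Fuh (2006) and Fuh and Pang (2024) treat general state spaces by writing the likelihood as an iterated random function, under regularity conditions that make this recursion contract; see also Jensen (2010). We do not analyse or differentiate the filter recursion.

The closest results to Theorem 1 are those of van Handel (2009) and Tong and van Handel (2012). They prove forgetting under ergodicity and nondegeneracy, without a rate. Kleptsyna and Veretennikov (2008) and Douc et al. (2009) obtain rates under additional local Doeblin conditions together with recurrence or tail conditions. We borrow from them the use of two copies of the conditional chain, and combine it with the splitting technique of Nummelin (1978).

Boundary oracles on trees appear in Mossel et al. (2014), on which Ok et al. build. Le Cam and Yang (1988) studied when local asymptotic normality survives a loss of information. Our passage from that property to the MLE follows Ibragimov and Has'minskii (1981), whose method Chigansky (2009) applied to finite hidden chains in continuous time.

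## 2 Problem Formulation

### 2.1 Partially Observed Markov Model

Let $Z_k=(X_k,Y_k)$ be a Markov chain on a product of standard Borel spaces. We observe $Y_0^n=(Y_0,\dots,Y_n)$. The transition kernel and the initial law are
$$P_\theta(z,dz')=g_\theta(z,z')\,Q(x,dx')\,\nu(dy'),\qquad \chi_\theta(dz)=f_\theta(z)\,\lambda(dx)\,\nu(dy).\tag{1}$$
Here $Q$ is a Markov kernel, $\lambda$ and $\nu$ are probability measures, and $f_\theta,g_\theta$ are finite and strictly positive. Positivity of $g_\theta$ is called *nondegeneracy*.

In an ordinary hidden Markov model, $g_\theta$ is a transition density times an observation density. The form (1) also allows autoregression and feedback from $Y$ to $X$. The kernel $Q$ may be singular or forbid transitions, and $g_\theta$ need not be bounded above or away from zero.

The parameter ranges over an open set $O\subset\mathbb R^p$. The likelihood is maximized over a compact set $\Theta\subset O$, and the true value $\theta_0$ is interior to $\Theta$. We write $\mathbb P_\theta$ for the law of the chain, and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. Constants $c,C>0$ may change from line to line. Fix
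$$r>\max\{2,p\},\qquad b>\max\Big\{\frac r{r-2},\ \frac{pr}{2(r-p)}\Big\}.$$

**(A1) Mixing.** For $\theta\in\Theta$, the kernel $P_\theta$ has an invariant law $\pi_\theta$, and
$$\sup_{\theta\in\Theta,\,k\ge0}\mathbb E_\theta\|P_\theta^n(Z_k,\cdot)-\pi_\theta\|\le Cn^{-b}.$$
Moreover, $\chi_{\theta_0}\ll\pi_{\theta_0}$.

Let $\bar{\mathbb P}_\theta$ be the law of the two-sided stationary chain. We drop the subscript when $\theta=\theta_0$.

**(A2) Smoothness of the complete data.** The functions $f_\theta,g_\theta$ are $C^1$ in $\theta$, and $\int\nabla g_\theta(z,z')\,Q(x,dx')\nu(dy')=0$. The scores $\varphi_{\theta,0}=\nabla\log f_\theta(Z_0)$ and $\varphi_{\theta,k}=\nabla\log g_\theta(Z_{k-1},Z_k)$, $k\ge1$, satisfy
$$\sup_{\theta\in O,\,k\ge0}\mathbb E_\theta|\varphi_{\theta,k}|^r<\infty.$$
With $\varphi_k=\nabla\log g_{\theta_0}(Z_{k-1},Z_k)$ for $k\in\mathbb Z$,
$$\bar{\mathbb E}\Big[\Big(\sqrt{(g_{\theta_0+h}/g_{\theta_0})(Z_0,Z_1)}-1-\tfrac12h^\top\varphi_1\Big)^2\Big]=o(|h|^2).$$

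**(A3) Identifiability.** For $\theta\in\Theta\setminus\{\theta_0\}$, the process $Y$ has different laws under $\bar{\mathbb P}_\theta$ and $\bar{\mathbb P}$.

By (A1), the law of $Z_k$ tends to $\pi_\theta$ in total variation, uniformly on $\Theta$. Letting $k\to\infty$ in (A1) and (A2) therefore gives
$$\beta(n):=\int\pi(dz)\,\|P^n(z,\cdot)-\pi\|\le Cn^{-b},\qquad \bar{\mathbb E}|\varphi_1|^r<\infty.$$
The same uniform convergence and Scheffé's lemma show that $\pi_\theta$, and each finite-dimensional law of $\bar{\mathbb P}_\theta$, is continuous on $\Theta$ in total variation.

### 2.2 Exact Likelihood and Two Oracles

The likelihood is
$$L_n(\theta)=\int f_\theta(x_0,Y_0)\,\lambda(dx_0)\prod_{k=1}^n g_\theta(x_{k-1},Y_{k-1},x_k,Y_k)\,Q(x_{k-1},dx_k),$$
and the MLE $\hat\theta_n$ is any measurable maximizer over $\Theta$.

A *strong oracle* sees the whole hidden path. Omitting the initial term, its normalized score and its information are
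$$T_n=n^{-1/2}\sum_{k=1}^n\varphi_k,\qquad J=\bar{\mathbb E}[\varphi_1\varphi_1^\top].$$
The statistician has only
$$S_n=\bar{\mathbb E}[T_n\mid Y_0^n].$$
Between them lies a *weak oracle* with spacing $M$. Its $\sigma$-field $\mathcal G_{n,M}$ is generated by $Y_0^n$, by the states $X_0,X_M,X_{2M},\dots$ up to time $n$, and by all states in the last incomplete block. Its score is
$$S_n^{(M)}=\bar{\mathbb E}[T_n\mid\mathcal G_{n,M}].$$
The weak oracle is easy to analyse because the blocks are independent given $\mathcal G_{n,M}$.

## 3 Likelihood Inference without Compactness

### 3.1 Correlation Decay

Consider one stationary chain with a kernel of the form (1). Let $W=(A,Y_0^n,B)$, where $A$ is a measurable function of $Z_{\le0}$ and $B$ is a measurable function of $Z_{\ge n}$, both with standard Borel range. Thus $A$ and $B$ may contain further observations or revealed states. Define
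$$\gamma(n)=\sup_{A,B}\ \bar{\mathbb E}\,\big\|\mathrm{Law}(Z_{\le0},Z_{\ge n}\mid W)-\mathrm{Law}(Z_{\le0}\mid W)\otimes\mathrm{Law}(Z_{\ge n}\mid W)\big\|.$$

**Theorem 1.** *Assume only that the kernel has the form (1) and that $\beta(n)\to0$. Then there are an integer $\ell$ and a constant $c>0$ such that*
$$\gamma(n)\le 2k\,\beta(\lfloor n/k\rfloor-2\ell)+3e^{-ck}\qquad\text{for all integers }1\le k\le \frac n{2\ell+1}.\tag{2}$$
*If the chain is irreducible, aperiodic and geometrically ergodic, then $\gamma(n)\le Ce^{-cn}$.*

The proof is in Section 4.1. We note three consequences.

First, with $A$ and $B$ constant, the theorem bounds the memory of the filter:
$$\bar{\mathbb E}\,\big\|\mathrm{Law}(X_n\mid X_0,Y_0^n)-\mathrm{Law}(X_n\mid Y_0^n)\big\|\le\gamma(n).$$

Second, under (A1), taking $k$ to be a large multiple of $\log n$ gives
$$\gamma(n)=O(n^{-b}\log^{b+1}n).\tag{3}$$
The exponent cannot be improved in general, since $\gamma(n)\ge\beta(n)$ when the observations are independent noise.

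Third, the bound applies to unbounded functions. Let $F$ be a real function of $(W,Z_{\le0})$, let $G$ be a real function of $(W,Z_{\ge n})$, and let $U$ be a function of $Z_{\ge n}$. Then
$$\bar{\mathbb E}\,|\mathrm{Cov}(F,G\mid W)|\le2\|F\|_r\|G\|_r\,\gamma(n)^{1-2/r},\tag{4}$$
$$\bar{\mathbb E}\,\big|\bar{\mathbb E}[F\mid W,U]-\bar{\mathbb E}[F\mid W]\big|^2\le2\|F\|_r^2\,\gamma(n)^{1-2/r}.\tag{5}$$
The same holds with past and future exchanged.

### 3.2 Guarantee Relative to the Oracle

**Theorem 2.** *Assume (A1) and (A2). The series $V=\sum_{d\in\mathbb Z}\bar{\mathbb E}\,\mathrm{Cov}(\varphi_0,\varphi_d\mid Y_{-\infty}^\infty)$ converges absolutely, $\mathrm{Var}(S_n)\to I:=J-V$ under $\bar{\mathbb P}$, and*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \bar{\mathbb E}\,|S_n^{(M)}-S_n|^2=0.\tag{6}$$
*Under $\mathbb P_{\theta_0}$ we have $S_n\Rightarrow N(0,I)$, and for every sequence $h_n\to h$,*
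$$\log\frac{L_n(\theta_0+h_n/\sqrt n)}{L_n(\theta_0)}=h^\top S_n-\tfrac12h^\top Ih+o_P(1).\tag{7}$$

The strong oracle keeps an advantage of $V$ per observation, which is the missing information. By (6), the weak oracle keeps none in the limit, so it can replace the statistician in the analysis.

### 3.3 Guarantee for the Maximum Likelihood Estimator

**Theorem 3.** *Assume (A1)–(A3) and that $I$ is nonsingular. Then, under $\mathbb P_{\theta_0}$,*
$$\sqrt n(\hat\theta_n-\theta_0)=I^{-1}S_n+o_P(1)\ \Rightarrow\ N(0,I^{-1}),\qquad 2\log\frac{L_n(\hat\theta_n)}{L_n(\theta_0)}\Rightarrow\chi^2_p.$$
*For any bounded prior density on $\Theta$ that is continuous and positive at $\theta_0$, the posterior law of $\sqrt n(\theta-\hat\theta_n)$ tends to $N(0,I^{-1})$ in total variation, in probability.*

*All these conclusions persist if the data start from any initial law $\chi^*\ll\chi_{\theta_0}$ while $L_n$ is left unchanged.*

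By (7) and Le Cam's third lemma, the MLE is regular and attains the bound in Hájek's convolution theorem. It is therefore efficient. Section 5 gives a moment criterion for nonsingularity of $I$, and shows that nondegeneracy cannot be dropped from Theorem 2.

## 4 Proofs of Theorems

### 4.1 Proof of Theorem 1

Let $m$ be the $X$-marginal of $\pi$. We first find a part of the law of a block in which its two hidden endpoints are decoupled. All lemmas are proved in the appendix.

**Lemma 1.** *There are $\ell\ge1$, $\delta>0$ and measurable functions $a^-,a^+\ge0$ with the following property. Let $\mathsf P$ be the stationary law of $(X_0,X_{2\ell},Y_0^{2\ell})$, write $y=y_0^{2\ell}$, and set*
$$\mathsf R(dx,dx',dy)=\tfrac13\,a^-(x,y)\,a^+(x',y)\;\pi(dx,dy_0)\,m(dx')\,\nu^{\otimes2\ell}(dy_1^{2\ell}).$$
*Then $\mathsf R\le\mathsf P$, and $q=d\mathsf R/d\mathsf P\in[0,1]$ satisfies $\mathsf P(q<\delta)\le1/4$.*

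**Regeneration.** Take $k$ disjoint blocks $[t_i,t_i+2\ell]\subset[0,n]$, in increasing order, and put $q_i=q(X_{t_i},X_{t_i+2\ell},Y_{t_i}^{t_i+2\ell})$. Given $Z$, draw independent marks $\xi_i\sim\mathrm{Bernoulli}(q_i)$.

Fix $i$, and write $t=t_i$ and $t'=t+2\ell$. Define the *past* and the *future* of block $i$ as
$$\Pi_i=(Z_{\le t},\ \xi_1,\dots,\xi_{i-1}),\qquad \Phi_i=(Z_{\ge t'},\ \xi_{i+1},\dots,\xi_k).$$
By the Markov property and Lemma 1, the law of $(\Pi_i,Y_0^n,\Phi_i)$ restricted to $\{\xi_i=1\}$ is the product of three factors:

- the law of $\Pi_i$, multiplied by $\frac13a^-(x_t,y_t^{t'})$;
- the measure $\nu^{\otimes(n-t)}(dy_{t+1}^n)$;
- the kernel $a^+(x_{t'},y_t^{t'})\,m(dx_{t'})\prod_{j=t'+1}^ng(z_{j-1},z_j)Q(x_{j-1},dx_j)$, followed by the conditional laws of the later marks and of $Z_{>n}$.

For fixed $y_0^n$, the first factor involves only the past and the third only the future. Hence $\Pi_i$ and $\Phi_i$ are independent given $Y_0^n$ and $\xi_i=1$. Since $A$ is a function of $\Pi_i$ and $B$ is a function of $\Phi_i$, they are also independent given $W$ and $\xi_i=1$.

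**Exchanging futures.** Let $(Z,\xi)$ and $(Z',\xi')$ be conditionally independent and identically distributed given $W$. Let $\tau$ be the first $i$ with $\xi_i=\xi_i'=1$, and put $\tau=\infty$ if there is none.

Given $W$ and $\xi_i=\xi_i'=1$, the four variables $\Pi_i,\Pi_i',\Phi_i,\Phi_i'$ are independent, and the two futures have the same law. Whether $\tau=i$ is then decided by the two pasts. So exchanging the futures preserves the conditional law on $\{\tau=i\}$.

Summing over $i$, the pairs $(Z_{\le0},Z_{\ge n})$ and $(Z_{\le0},Z'_{\ge n})$ have the same conditional law on $\{\tau<\infty\}$. Given $W$, the second pair has the product law in the definition of $\gamma(n)$. The expected distance in that definition is therefore at most
$$\Pr(\tau=\infty)=\mathbb E\prod_{i=1}^k(1-q_iq_i').$$

Let $N$ count the blocks with $q_i<\delta$, and define $N'$ likewise. If $N,N'\le k/3$, then at least $k/3$ blocks have $q_iq_i'\ge\delta^2$. Each of $Z$ and $Z'$ is, unconditionally, the original stationary chain. Hence
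$$\gamma(n)\le2\,\bar{\mathbb P}(N>k/3)+e^{-\delta^2k/3}.\tag{8}$$
The right side no longer involves any conditional law.

**Rates.** Take $t_i=(i-1)\lfloor n/k\rfloor$. By the Markov property, the joint law of the blocks is within $(k-1)\beta(\lfloor n/k\rfloor-2\ell)$ of the product of their laws. Under the product law, Hoeffding's inequality bounds the probability of $N>k/3$ by $e^{-k/72}$. This proves (2).

For the geometric case we use the following theorem of Dedecker and Gouëzel (2015). For a stationary, irreducible, aperiodic and geometrically ergodic chain, if $H(z_0,\dots,z_n)$ changes by at most one when one argument changes, then
$$\bar{\mathbb P}(|H-\bar{\mathbb E}H|>t)\le2e^{-ct^2/(n+1)}.$$
Apply it to $H=N$ with $k=\lfloor n/(2\ell+1)\rfloor$ and $t=k/12$. Since $\bar{\mathbb E}N\le k/4$, (8) gives $\gamma(n)\le Ce^{-cn}$. ∎

**Proof of (4) and (5).** The conditional covariance is the integral of $FG$ against the difference between the joint and the product conditional laws. The positive part of this difference is dominated by the joint law, and the negative part by the product law. Each part has expected mass at most $\gamma(n)$. Under either law, $F$ and $G$ have their original distributions. Hölder's inequality, applied to each part, gives (4). Taking $G=\bar{\mathbb E}[F\mid W,U]$ gives (5). ∎

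### 4.2 Proof of Theorem 2

We work under $\bar{\mathbb P}$ until the last step. Define
$$V_n=\bar{\mathbb E}\,\mathrm{Var}(T_n\mid Y_0^n),\qquad V_n^{\rm ora}=\bar{\mathbb E}\,\mathrm{Var}(T_n\mid X_0,X_n,Y_0^n).$$

**Lemma 2.** *The series $V$ converges absolutely, and both $V_n$ and $V_n^{\rm ora}$ tend to $V$.*

The $\varphi_k$ are martingale differences, so $\mathrm{Var}(T_n)=J$ and $\mathrm{Var}(S_n)=J-V_n\to I$.

**The oracle gap.** Fix $M$. Let $G_j=(X_{(j-1)M},X_{jM},Y_{(j-1)M}^{jM})$, and let $D_j$ be $\sum_{k=(j-1)M+1}^{jM}\varphi_k$ minus its conditional mean given $G_j$. Given $\mathcal G_{n,M}$, the blocks are independent, and the law of block $j$ depends only on $G_j$. Hence
$$T_n-S_n^{(M)}=n^{-1/2}\sum_{j\le n/M}D_j,\qquad \bar{\mathbb E}[D_1D_1^\top]=MV_M^{\rm ora}.$$
By orthogonality of conditional expectations,
$$\bar{\mathbb E}|S_n^{(M)}-S_n|^2=\operatorname{tr}V_n-\frac{M\lfloor n/M\rfloor}{n}\operatorname{tr}V_M^{\rm ora}\ \longrightarrow\ \operatorname{tr}(V-V_M^{\rm ora}).$$
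Lemma 2 now gives (6).

**A conditional central limit theorem.** The sequence $(D_j,G_j)$ is stationary and ergodic, because the chain is mixing. The ergodic theorem gives, almost surely,
$$\frac1n\sum_{j\le n/M}\bar{\mathbb E}[D_jD_j^\top\mid G_j]\to V_M^{\rm ora}.$$
Applied to $\bar{\mathbb E}[|D_j|^2\mathbf 1\{|D_j|>K\}\mid G_j]$ for each integer $K$, it also gives the conditional Lindeberg condition. So the law of $T_n-S_n^{(M)}$ given $\mathcal G_{n,M}$ tends to $N(0,V_M^{\rm ora})$ almost surely.

Let $\mathcal H_n=\sigma(X_0,Y_0^n)\subset\mathcal G_{n,M}$, and let $d_{BL}$ be the bounded Lipschitz distance. By convexity and the triangle inequality,
$$\begin{aligned}\bar{\mathbb E}\,d_{BL}\big(\mathrm{Law}(T_n-S_n\mid\mathcal H_n),N(0,V)\big)\le{}&\bar{\mathbb E}|S_n^{(M)}-S_n|+d_{BL}\big(N(0,V_M^{\rm ora}),N(0,V)\big)\\&+\bar{\mathbb E}\,d_{BL}\big(\mathrm{Law}(T_n-S_n^{(M)}\mid\mathcal G_{n,M}),N(0,V_M^{\rm ora})\big).\end{aligned}$$
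Letting $n\to\infty$ and then $M\to\infty$ yields
$$d_{BL}\big(\mathrm{Law}(T_n-S_n\mid\mathcal H_n),N(0,V)\big)\to0\quad\text{in probability.}\tag{9}$$

**Normality of the score.** Let $\psi$ be any probability density with respect to $\pi$. The stable form of the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) gives $\bar{\mathbb E}[\psi(Z_0)e^{it^\top T_n}]\to e^{-t^\top Jt/2}$. By (9), the left side equals
$$\bar{\mathbb E}[\psi(Z_0)e^{it^\top S_n}]\,e^{-t^\top Vt/2}+o(1).$$
Hence
$$S_n\Rightarrow N(0,I)\quad\text{under every initial law absolutely continuous with respect to }\pi.\tag{10}$$

**The likelihood ratio.** Put $\theta_n=\theta_0+h_n/\sqrt n$ and
$$\Lambda_n=\prod_{k=1}^n\frac{g_{\theta_n}}{g_{\theta_0}}(Z_{k-1},Z_k),\qquad \Gamma_n=\exp\big(h^\top S_n-\tfrac12h^\top Ih\big).$$

**Lemma 3.** *Under $\bar{\mathbb P}$, $\log\Lambda_n=h^\top T_n-\frac12h^\top Jh+o_P(1)$.*

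The variables $\Lambda_n\ge0$ have mean one, and so does their limit in law. They are therefore uniformly integrable. For fixed $K$, the functions $w\mapsto K\wedge\exp(h^\top(s+w)-\frac12h^\top Jh)$ are bounded and Lipschitz, uniformly in $s$. Let $\Psi_K(s)$ be their mean under $N(0,V)$. Lemma 3 and (9) give
$$\bar{\mathbb E}[\Lambda_n\wedge K\mid\mathcal H_n]=\Psi_K(S_n)+o_P(1).$$
As $K\to\infty$, $\Psi_K(s)$ increases to $\exp(h^\top s-\frac12h^\top Ih)$, locally uniformly in $s$. Since $S_n$ is tight,
$$\tilde\Lambda_n:=\bar{\mathbb E}[\Lambda_n\mid\mathcal H_n]=\Gamma_n+o_P(1).\tag{11}$$

Finally, pass to $\mathbb P_{\theta_0}$. Its density with respect to the stationary law is a function of $Z_0$. So conditional expectations given $\mathcal H_n$ are unchanged, and (11) still holds. We have
$$\frac{L_n(\theta_n)}{L_n(\theta_0)}=\mathbb E_{\theta_0}\Big[\frac{f_{\theta_n}}{f_{\theta_0}}(Z_0)\,\tilde\Lambda_n\Bigm|Y_0^n\Big].$$
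Since $\mathbb E_{\theta_0}[\tilde\Lambda_n\mid Z_0]=1$, replacing $f_{\theta_n}/f_{\theta_0}$ by one costs at most $2\|\chi_{\theta_n}-\chi_{\theta_0}\|\to0$ in $L^1$.

By (10) and (11), $\tilde\Lambda_n$ and its limit in law both have mean one, so $\tilde\Lambda_n$ is uniformly integrable. Because $\Gamma_n$ is a function of $Y_0^n$, (11) also gives
$$\mathbb E_{\theta_0}[\tilde\Lambda_n\wedge K\mid Y_0^n]=\Gamma_n\wedge K+o_P(1).$$
Letting $K\to\infty$ shows that the likelihood ratio is $\Gamma_n+o_P(1)$. As $\log\Gamma_n$ is tight, (7) follows. ∎

### 4.3 Proof of Theorem 3

Write $\mathcal L_n(u)=L_n(\theta_0+u/\sqrt n)/L_n(\theta_0)$ and $U_n=\sqrt n(\Theta-\theta_0)$. Fix $b'$ with $pr/(2(r-p))<b'<b$. The strong oracle limits how fast the likelihood can vary, and Theorem 2 forces it to be small far from the truth.

**Lemma 4.** *The likelihood is almost surely continuous. For large $n$, every cube $\mathcal C$ of side $\eta\le1$ that meets $U_n$ satisfies*
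$$\mathbb E_{\theta_0}\sup_{u,v\in\mathcal C}\big|\mathcal L_n(u)^{1/r}-\mathcal L_n(v)^{1/r}\big|^r\le C\eta^r.$$

**Lemma 5.** *For all $n$ and all nonzero $u\in U_n$, $\ \mathbb E_{\theta_0}[\mathcal L_n(u)\wedge1]\le C|u|^{-2b'}$.*

For $R\ge1$, cover the shell $\{u\in U_n:R\le|u|<2R\}$ by at most $C(R/\eta)^p$ cubes of side $\eta=R^{-2b'/r}$. Choose one point of the shell in each cube. If $\mathcal L_n\ge1$ somewhere in a cube, then either $\mathcal L_n^{1/r}\ge1/2$ at the chosen point, or $\mathcal L_n^{1/r}$ oscillates by at least $1/2$ on the cube.

By the two lemmas and Markov's inequality, the probability that $\mathcal L_n\ge1$ somewhere in the shell is at most
$$C(R/\eta)^p\big(R^{-2b'}+\eta^r\big)\le CR^{-\epsilon},\qquad \epsilon=2b'(1-p/r)-p>0.$$
Summing over dyadic shells gives
$$\mathbb P_{\theta_0}\big(\mathcal L_n(u)\ge1\text{ for some }u\in U_n\text{ with }|u|\ge R\big)\le CR^{-\epsilon}.\tag{12}$$
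Since $\mathcal L_n(0)=1$, the sequence $\hat u_n=\sqrt n(\hat\theta_n-\theta_0)$ is tight.

A fixed ball is covered by $O(\eta^{-p})$ cubes of side $\eta$, and $r>p$. So Lemma 4 also makes $\mathcal L_n^{1/r}$ stochastically equicontinuous on that ball. Together with (7) and the tightness of $S_n$, this gives, for every fixed $R$,
$$\sup_{|u|\le R}\big|\log\mathcal L_n(u)-u^\top S_n+\tfrac12u^\top Iu\big|=o_P(1).\tag{13}$$
The quadratic $u^\top S_n-\frac12u^\top Iu$ is strongly concave, with maximizer $I^{-1}S_n$. Hence
$$\hat u_n=I^{-1}S_n+o_P(1),\qquad 2\log\mathcal L_n(\hat u_n)=S_n^\top I^{-1}S_n+o_P(1).$$
The two limit laws follow from (10).

For the posterior, note that outside the event in (12), the integral of $\mathcal L_n$ over $\{u\in U_n:|u|\ge R\}$ equals that of $\mathcal L_n\wedge1$. By Lemma 5 the latter has mean at most $CR^{p-2b'}$, which vanishes as $R\to\infty$. With (13) and the assumptions on the prior, the posterior law of $u$ is thus within $o_P(1)$ of $N(I^{-1}S_n,I^{-1})$ in total variation. Recentring at $\hat u_n$ gives the claim.

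If the data start from $\chi^*\ll\chi_{\theta_0}$, their law is absolutely continuous with respect to $\mathbb P_{\theta_0}$. All $o_P(1)$ statements then persist, and (10) applies to $\chi^*$. ∎

## 5 Examples

**Checking nonsingularity.** Suppose that $\theta$ is a locally Lipschitz function of finitely many stationary moments $\mu(\theta)=\bar{\mathbb E}_\theta F(Y_0^k)$. Suppose also that the corresponding sample means have variance $O(1/n)$, uniformly on $\Theta$. Then (A3) clearly holds, and $I$ is nonsingular.

To see the latter, let $h^\top Ih=0$ with $h\ne0$, and put $\theta_n=\theta_0+th/\sqrt n$ for fixed $t>0$. By (10) and (11), $\tilde\Lambda_n\to1$ in $L^1$. Since $\pi_{\theta_n}\to\pi$, the stationary laws of $Y_0^n$ under $\theta_n$ and $\theta_0$ merge in total variation. But $|\mu(\theta_n)-\mu(\theta_0)|\ge ct/\sqrt n$, so Chebyshev's inequality separates these laws when $t$ is large. This is a contradiction.

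**A sensor of varying reliability.** Consider the switching state-space model (Kim, 1994)
$$\zeta_k=a\zeta_{k-1}+\sigma\varepsilon_k,\qquad Y_k=\zeta_k+\sigma_{s_k}\varepsilon_k'.$$
The noises are independent standard normal, and $s_k$ is an independent chain on $\{1,2\}$ with switching probabilities $p_{12},p_{21}$. The hidden state is $X_k=(\zeta_k,s_k)$, started in stationarity. The likelihood is a mixture of $2^{n+1}$ Gaussian densities. Let $\Theta$ be a compact subset of
$$\{0<|a|<1,\ \ \sigma>0,\ \ 0<\sigma_1<\sigma_2,\ \ 0<p_{12},p_{21}<1\},$$
and let $O$ be a small neighbourhood of $\Theta$.

All densities are positive, and the chain mixes geometrically, uniformly on $\Theta$. The complete scores are at most quadratic in the continuous variables, so all their moments are bounded. Differentiability in quadratic mean follows from continuity of the Fisher information of $\pi(dz)P_\theta(z,dz')$ (van der Vaart, 1998, Lemma 7.6). Thus (A1) and (A2) hold.

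Put $v=\sigma^2/(1-a^2)$ and $\omega=\sigma_{s_0}^2$. The parameter is recovered smoothly from moments as follows.

- The autocovariances at lags one and two are $av$ and $a^2v$. They give $a$ and $\sigma$.
- The cumulants of $Y_0$ of orders two, four and six are $v+\mathbb E\omega$, $3\,\mathrm{Var}\,\omega$ and $15\,\mathbb E(\omega-\mathbb E\omega)^3$. They give the two-point law of $\omega$.
- The joint cumulant of $(Y_0,Y_0,Y_1,Y_1)$ is $(1-p_{12}-p_{21})\mathrm{Var}\,\omega$. With the law of $\omega$, it gives $p_{12}$ and $p_{21}$.

So Theorem 3 holds at every interior point of $\Theta$, with no further assumption.

**Degenerate observations.** The following parity example, in the spirit of Kaijser (1975), shows that positivity in (1) is needed. Let $U_k$ be independent signs with mean $\theta$, and set $X_k=(U_{k-1},U_k)$ and $Y_k=U_{k-1}U_k$. The complete model is smooth and $1$-dependent. The data determine $U_{-1}^n$ up to a global sign. At $\theta_0=0$, therefore,
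$$\mathcal L_n(h)=\tfrac12\prod_k\Big(1+\frac{hU_k}{\sqrt n}\Big)+\tfrac12\prod_k\Big(1-\frac{hU_k}{\sqrt n}\Big)\ \Rightarrow\ e^{-h^2/2}\cosh(hG),$$
where $G$ is standard normal. For $h\neq0$ this limit is not log-normal, so (7) fails.

## 6 Conclusion

Classical likelihood asymptotics hold for nondegenerate hidden Markov models without compactness of the state space. The proof compares the score with that of a boundary oracle, and it needs correlation decay only on average and only at the true parameter.

Two cases remain outside our results. One is a misspecified transition kernel, where a draw from the fitted conditional law is no longer a copy of the true chain. The other is a hidden transition whose null sets move with the parameter, where the strong oracle has no finite score.

## References

- L. E. Baum and T. Petrie (1966). Statistical inference for probabilistic functions of finite state Markov chains. *Ann. Math. Statist.* 37.
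- P. J. Bickel and Y. Ritov (1996). Inference in hidden Markov models I: Local asymptotic normality in the stationary case. *Bernoulli* 2.
- P. J. Bickel, Y. Ritov and T. Rydén (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.* 26.
- P. Chigansky (2009). Maximum likelihood estimator for hidden Markov models in continuous time. *Stat. Inference Stoch. Process.* 12.
- J. Dedecker and S. Gouëzel (2015). Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electron. Commun. Probab.* 20.
- R. Douc, G. Fort, E. Moulines and P. Priouret (2009). Forgetting the initial distribution for hidden Markov models. *Stochastic Process. Appl.* 119.
- R. Douc, E. Moulines, J. Olsson and R. van Handel (2011). Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.* 39.
- R. Douc, E. Moulines and T. Rydén (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.* 32.
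- C.-D. Fuh (2006). Efficient likelihood estimation in state space models. *Ann. Statist.* 34.
- C.-D. Fuh and T. Pang (2024). Asymptotic behavior of the maximum likelihood estimator for general Markov switching models. *Statist. Sinica* 34.
- P. Hall and C. C. Heyde (1980). *Martingale Limit Theory and Its Application.* Academic Press.
- I. A. Ibragimov and R. Z. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory.* Springer.
- J. L. Jensen (2010). On some problems in the article "Efficient likelihood estimation in state space models". *Ann. Statist.* 38.
- J. L. Jensen and N. V. Petersen (1999). Asymptotic normality of the maximum likelihood estimator in state space models. *Ann. Statist.* 27.
- T. Kaijser (1975). A limit theorem for partially observed Markov chains. *Ann. Probab.* 3.
- C.-J. Kim (1994). Dynamic linear models with Markov-switching. *J. Econometrics* 60.
- M. L. Kleptsyna and A. Yu. Veretennikov (2008). On discrete time ergodic filters with wrong initial data. *Probab. Theory Related Fields* 141.
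- L. Le Cam and G. L. Yang (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16.
- E. Mossel, J. Neeman and A. Sly (2014). Belief propagation, robust reconstruction and optimal recovery of block models. *Proc. of COLT.*
- E. Nummelin (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.
- J. Ok, S. Oh, Y. Jang, J. Shin and Y. Yi (2017). Iterative Bayesian learning for crowdsourced regression. arXiv:1702.08840.
- X. T. Tong and R. van Handel (2012). Ergodicity and stability of the conditional distributions of nondegenerate Markov chains. *Ann. Appl. Probab.* 22.
- A. W. van der Vaart (1998). *Asymptotic Statistics.* Cambridge University Press.
- R. van Handel (2009). The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.* 37.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

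Choose $\ell$ with $7\beta(\ell)\le1/8$. For $z=(x,y_0)$, let $K_j(z,\cdot)$ be the law of $(X_j,Y_1^j)$ given $Z_0=z$. Since $g>0$,
$$K_j(z,\cdot)\ \text{ and }\ Q^j(x,\cdot)\otimes\nu^{\otimes j}\ \text{ have the same null sets.}\tag{14}$$
Let $\kappa(x,w,y_0^\ell)$ be the density of the absolutely continuous part of $K_\ell(z,\cdot)$ with respect to $m\otimes\nu^{\otimes\ell}$. Let $\kappa_0(x,w)$ be that of $Q^\ell(x,\cdot)$ with respect to $m$. On standard Borel spaces both can be chosen finite and jointly measurable. By (14), for each $z$ the sets $\{\kappa>0\}$ and $\{\kappa_0>0\}$ agree up to an $m\otimes\nu^{\otimes\ell}$-null set.

**The minorization.** Define the quantiles
$$a^-(x,y)=\sup\big\{t\ge0:\ m\{w:\kappa(x,w,y_0^\ell)\ge t\}\ge2/3\big\},$$
$$a^+(x',y)=\sup\big\{t\ge0:\ m\{w:\kappa(w,x',y_\ell^{2\ell})\ge t\}\ge2/3\big\}.$$
Both suprema are attained. Two sets of measure at least $2/3$ overlap in measure at least $1/3$, so
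$$\int\kappa(x,w,y_0^\ell)\,\kappa(w,x',y_\ell^{2\ell})\,m(dw)\ge\tfrac13a^-(x,y)\,a^+(x',y).$$
The Markov property at time $\ell$ now gives $\mathsf R\le\mathsf P$.

**Positivity.** After removing an $m$-null set, $\{w:\kappa_0(x,w)=0\}$ is null for $Q^\ell(x,\cdot)$. By (14) it is then null for the law of $X_\ell$ given $Z_0=z$. Its $m$-measure is therefore at most $\|P^\ell(z,\cdot)-\pi\|$. Integrating over $\pi$ gives $(m\otimes m)\{\kappa_0=0\}\le\beta(\ell)$. Hence each of the sets
$$D^-=\big\{x:m\{\kappa_0(x,\cdot)=0\}\ge1/3\big\},\qquad D^+=\big\{x':m\{\kappa_0(\cdot,x')=0\}\ge1/3\big\}$$
has $m$-measure at most $3\beta(\ell)$.

Let $\mathsf M=\pi\otimes m\otimes\nu^{\otimes2\ell}$. By Fubini's theorem, $a^-a^+>0$ holds $\mathsf M$-almost everywhere on $\{x\notin D^-,\,x'\notin D^+\}$. Since $\{q=0\}$ is $\mathsf R$-null, the set
$$E=\{q=0,\ x\notin D^-,\ x'\notin D^+\}$$
is $\mathsf M$-null.

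For $\pi$-almost every $z$, the set $N_z$ of those $x'$ for which the section $E_{z,x'}$ has positive $\nu^{\otimes2\ell}$-measure is thus $m$-null. By (14),
$$K_{2\ell}(z,E_z)\le\Pr(X_{2\ell}\in N_z\mid Z_0=z)\le\|P^{2\ell}(z,\cdot)-\pi\|.$$
So $\mathsf P(E)\le\beta(2\ell)\le\beta(\ell)$. Both $X_0$ and $X_{2\ell}$ have law $m$, and therefore $\mathsf P(q=0)\le7\beta(\ell)\le1/8$. Any small enough $\delta$ gives $\mathsf P(q<\delta)\le1/4$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal F_n$ be either $\sigma(Y_0^n)$ or $\sigma(X_0,X_n,Y_0^n)$. For $1\le j<k-1<n$, apply (4) entrywise on the time interval $[j,k-1]$, placing the remaining conditioning variables in $A$ and $B$. For $|j-k|\le1$, use the Cauchy–Schwarz inequality. This gives
$$\bar{\mathbb E}\,|\mathrm{Cov}(\varphi_j,\varphi_k\mid\mathcal F_n)|\le\rho(|j-k|),$$
where $\rho$ does not depend on $n$. By (3) and $b(1-2/r)>1$, the sequence $\rho$ is summable.

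Now let $j\to\infty$ and $n-j\to\infty$. By stationarity and martingale convergence,
$$\bar{\mathbb E}[\varphi_j\mid Y_0^n]-\bar{\mathbb E}[\varphi_j\mid Y_{-\infty}^\infty]\to0\quad\text{in }L^2.$$
Reveal $X_n$, using (5) on $[j,n]$, and then reveal $X_0$, using (5) on $[0,j-1]$. Each step changes the conditional mean by $o(1)$ in $L^2$. So, for both choices of $\mathcal F_n$ and each fixed $d$,
$$\bar{\mathbb E}\,\mathrm{Cov}(\varphi_j,\varphi_{j+d}\mid\mathcal F_n)\to\bar{\mathbb E}\,\mathrm{Cov}(\varphi_0,\varphi_d\mid Y_{-\infty}^\infty).$$
The limits are bounded by $\rho(|d|)$, so $V$ converges absolutely. Dominated convergence over the lag $d$ in $n^{-1}\sum_{j,k}\bar{\mathbb E}\,\mathrm{Cov}(\varphi_j,\varphi_k\mid\mathcal F_n)$ completes the proof. ∎

### A.3 Proof of Lemma 3

This is the standard expansion for a fully observed chain. Put $w_k=\sqrt{(g_{\theta_n}/g_{\theta_0})(Z_{k-1},Z_k)}-1$. By (A2),
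$$w_k=\frac{h^\top\varphi_k}{2\sqrt n}+e_k,\qquad \bar{\mathbb E}e_k^2=o(1/n).$$
Hence $\max_{k\le n}|w_k|\to0$ in probability. By the ergodic theorem, both $\sum w_k^2$ and $\sum\bar{\mathbb E}[w_k^2\mid Z_{k-1}]$ tend to $\frac14h^\top Jh$ in probability. Orthogonality of martingale differences gives
$$\sum_k\big(w_k-\bar{\mathbb E}[w_k\mid Z_{k-1}]\big)=\tfrac12h^\top T_n+o_P(1).$$
Since $\bar{\mathbb E}[(1+w_k)^2\mid Z_{k-1}]=1$, we have $2\bar{\mathbb E}[w_k\mid Z_{k-1}]=-\bar{\mathbb E}[w_k^2\mid Z_{k-1}]$. Substituting these facts into $\log\Lambda_n=2\sum w_k-(1+o_P(1))\sum w_k^2$ proves the lemma. ∎

### A.4 Proof of Lemma 4

Let $\Lambda(u)$ be the likelihood ratio of the complete data $Z_0^n$ at $\theta=\theta_0+u/\sqrt n$, including the initial density. It is positive and $C^1$ in $u$, and $\mathcal L_n(u)=\mathbb E_{\theta_0}[\Lambda(u)\mid Y_0^n]$. By a change of measure, (A2) and Burkholder's inequality,
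$$\mathbb E_{\theta_0}\big|\nabla_u\Lambda(u)^{1/r}\big|^r=r^{-r}\,\mathbb E_\theta\Big|n^{-1/2}\sum_{k=0}^n\varphi_{\theta,k}\Big|^r\le C.$$
For large $n$, the cube $\mathcal C$ corresponds to a subset of $O$. Since $r>p$, Morrey's inequality gives
$$\sup_{u,v\in\mathcal C}\big|\Lambda(u)^{1/r}-\Lambda(v)^{1/r}\big|^r\le C\eta^{r-p}\int_{\mathcal C}\big|\nabla\Lambda^{1/r}\big|^r,$$
and the right side has mean at most $C\eta^r$. The conditional Minkowski inequality gives
$$\big|\mathcal L_n(u)^{1/r}-\mathcal L_n(v)^{1/r}\big|^r\le\mathbb E_{\theta_0}\big[\,|\Lambda(u)^{1/r}-\Lambda(v)^{1/r}|^r\bigm|Y_0^n\big].$$
Combining the two displays proves the bound. The same estimate shows that $\Lambda$ has a locally integrable envelope, so continuity follows by dominated convergence. ∎

### A.5 Proof of Lemma 5

**One block.** We claim that for each $\theta\in\Theta\setminus\{\theta_0\}$ there is a test of $\bar{\mathbb P}$ against $\bar{\mathbb P}_\theta$, based on $Y_0^k$ with $k\le C|\theta-\theta_0|^{-2}$, whose two error probabilities are at most $1/10$.

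Suppose first that $\theta\to\theta_0$ along a sequence. Put $k=\lceil K^2/|\theta-\theta_0|^2\rceil$ for a constant $K$. Along a subsequence, $\sqrt k(\theta-\theta_0)\to h$ with $|h|=K$. The law of $Z_0^k$ under $\bar{\mathbb P}_\theta$ is within $\|\pi_\theta-\pi\|\to0$ of its law under $\Lambda_k\,d\bar{\mathbb P}$. By (10), (11) and Le Cam's third lemma, $S_k\Rightarrow N(Ih,I)$ under $\bar{\mathbb P}_\theta$.

Both errors of the test $\{h^\top S_k>\frac12h^\top Ih\}$ then tend to the probability that a standard normal variable exceeds $\frac12\sqrt{h^\top Ih}$. Since $I$ is nonsingular, we can fix $K$ so that this is below $1/20$ whenever $|h|=K$. No sequence of counterexamples can therefore approach $\theta_0$, and the claim holds on a neighbourhood of $\theta_0$.

For any $\theta$ outside this neighbourhood, (A3) and the ergodic theorem give a test on a finite block with both errors below $1/20$. By continuity of the finite-dimensional laws, that test has errors at most $1/10$ for all nearby parameters. Compactness gives a finite cover, and hence a bounded block length. The claim follows because $\Theta$ is bounded.

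**Many blocks.** Let $\theta=\theta_0+u/\sqrt n$. We may assume that $|u|$ exceeds a large constant, since otherwise the lemma is trivial. Set
$$j=\lceil8b\log|u|\rceil,\qquad s=\lfloor n/(2j)\rfloor.$$
Since $|u|^2\le Cn$ and $k\le Cn/|u|^2$, we have $s\ge k$ and $s\ge c|u|^2/\log|u|$.

Apply the one-block test on each interval $[(2i-1)s,\,(2i-1)s+k]$, $i=1,\dots,j$, and take a majority vote. Each interval is preceded by a gap of length at least $s$. By (A1) and the Markov property, under either $\mathbb P_\theta$ or $\mathbb P_{\theta_0}$, the joint law of these blocks is within $Cjs^{-b}$ of the law of independent stationary blocks. By Hoeffding's inequality, each error probability of the vote is at most
$$e^{-j/4}+Cjs^{-b}\le C|u|^{-2b}\log^{b+1}|u|\le C|u|^{-2b'}.$$
Finally, $\mathbb E_{\theta_0}[\mathcal L_n(u)\wedge1]$ is at most the sum of the two error probabilities of any test based on $Y_0^n$. ∎
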